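# Second-Order Robust Intervals for the Whole Posterior of the Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Imprecise Dirichlet Model (IDM) with prior strength $s$ and sample size $n$, Hutter bounded the robust interval of any Lipschitz differentiable estimator to within $O(\sigma^2)$, where $\sigma=s/(n+s)$. For credible intervals he obtained non-conservative $O(n^{-3/2})$ approximations. We extend the second-order accuracy to all posterior quantiles and credible intervals, for every function of the chances whose curvature is dominated by that of the entropy. An interval that is credible under the extreme priors becomes credible under all priors after a widening of order $1/(nm)$, where $m\ge1$ is the smallest count. This order is optimal. We also give exact lower bounds in the concave case, and explicit conservative bounds for arbitrary events and for the mutual information.

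## 1 Introduction

This paper determines how well the $d$ extreme priors of the IDM [Wal96] describe the posterior distribution of a function $\mathcal F(\pi)$ of $d$ unknown chances. The IDM has one Dirichlet prior for each point $t$ of a simplex, and a robust conclusion must hold for all of them.

Hutter [Hut09] gave two general tools for this problem. His Theorem 1 finds the exact extrema of estimators $\sum_i f(u_i)$, where $f$ is concave and $u$ is the posterior mean. His Theorem 4 bounds the extrema of any estimator with uniformly bounded, Lipschitz gradient to within $O(\sigma^2)$. Such control is not available for credible limits. His Section 8 therefore uses Gaussian approximations, which are not conservative and which neglect terms of order $n^{-3/2}$.

Our main result, Theorem 5, reaches second order for the whole posterior. Its error $O(1/(nm))$ is $O(\sigma^2)$ when the observed frequencies stay away from zero. It covers all Lipschitz differentiable $\mathcal F$, and also the entropy and the mutual information. It needs no bound on the gradient of $\mathcal F$, from above or below. In particular, it holds for the mutual information at independence, where the Gaussian approximation fails.

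To our knowledge, the bounds of [Hut09] have remained the best general ones. Related work treats differences of expected mutual informations [ZH05], the probability that $X\le Y$ [BMRZ14], and the upper entropy of credal sets [VDP26]. Restricting the IDM to its extreme priors was proposed for credal nets in [CGM07]. The published results closest to our exact bound concern Schur-concave functions [NPS77], the one-dimensional beta operator [BLS], and Dirichlet probabilities of coordinatewise lower bounds [GWHHT21].

Section 2 fixes notation. Section 3 proves the exact bound on which the later results rest. Section 4 contains the main theorem and shows that its rate is optimal. Section 5 gives bounds with explicit constants. Section 6 treats composite functions, the mutual information and product spaces. Section 7 concludes.

## 2 The Imprecise Dirichlet Model

We recall the model, define the class of functions we study, and collect some standard facts.

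**Posteriors.** Let $\Delta$ be the closed probability simplex in $\mathbb R^d$, $d\ge2$, with vertices $e_i$. The data are integer counts $\mathbf n=(n_1,\dots,n_d)$ with sum $n$ and minimum $m\geq 0$. Fix $s>0$ and put $N=n+s$ and $\sigma=s/N$. For $t\in\Delta$ the posterior is $P_t=\mathrm{Dir}(\mathbf n+st)$, with expectation $E_t$ and mean $u=(\mathbf n+st)/N$. A zero parameter means that the corresponding chance is zero. We write $P_i$ and $E_i$ when $t=e_i$, and $|\cdot|$ for the Euclidean norm.

Let $0<\alpha<1$. A set $A\subseteq\Delta$ is *vertex $\alpha$-credible* if $P_i(A)\ge\alpha$ for all $i$. It is *robustly $\alpha$-credible* if $P_t(A)\ge\alpha$ for all $t$. For an interval $[a,b]$, these terms refer to the set $\{a\le\mathcal F\le b\}$. Infinite endpoints are allowed.

**Regular functions.** Let $\mathcal H(\pi)=-\sum_i\pi_i\log\pi_i$. We call a continuous $\mathcal F:\Delta\to\mathbb R$ *$K$-regular* if
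$$K\mathcal H+\mathcal F\quad\text{and}\quad K\mathcal H-\mathcal F\quad\text{are concave.}$$
This is a two-sided form of relative smoothness in optimization [BBT17]. It follows, with $K=c$, from the Lipschitz condition
$$|\partial_i\mathcal F(x)-\partial_i\mathcal F(y)|\le c\|x-y\|_1\quad\text{for all } i,x,y,\tag{1}$$
because $-\nabla^2\mathcal H[v,v]=\sum_i v_i^2/\pi_i\ge\|v\|_1^2$.

Let $D$ be the Kullback–Leibler divergence. For any convex combination $w=\sum_k\beta_ky_k$ and any interior point $x$, regularity gives
$$\Big|\mathcal F(w)-\sum_k\beta_k\mathcal F(y_k)\Big|\le K\Big[\mathcal H(w)-\sum_k\beta_k\mathcal H(y_k)\Big]\le K\sum_k\beta_kD(y_k\|x).\tag{2}$$
The second inequality holds because the bracket equals $\sum_k\beta_kD(y_k\|x)-D(w\|x)$.

**Likelihood ratios.** For $m\ge1$ let $P_0=\mathrm{Dir}(\mathbf n)$, with expectation $E_0$, and put
$$Y_t=\frac{dP_t}{dP_0}=\frac{\Gamma(N)}{\Gamma(n)}\prod_i\frac{\Gamma(n_i)\,\pi_i^{st_i}}{\Gamma(n_i+st_i)},\qquad Y_i=Y_{e_i}.$$
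With $\psi$ the digamma function, we have
$$Y_t=e^{J}\prod_iY_i^{t_i},\qquad 0\le J\le\tfrac12s^2\psi'(m).\tag{3}$$
Indeed, $J=\sum_i[t_i\log\Gamma(n_i+s)+(1-t_i)\log\Gamma(n_i)-\log\Gamma(n_i+st_i)]$. Its $i$-th term lies between $0$ and $\frac12s^2t_i(1-t_i)\psi'(m)$.

**Log-concavity.** We use three known facts.

- **(L1)** Marginals of log-concave functions are log-concave [Pré73].
- **(L2)** If $P$ has a log-concave density, then $P((1-\lambda)A+\lambda B)\ge P(A)^{1-\lambda}P(B)^\lambda$ for compact $A,B$ and $0<\lambda<1$ [Pré73]. This applies to $P_t$ when $m\ge1$.
- **(L3)** A log-concave density on $\mathbb R^k$ with mean zero and identity covariance is at most $C_ke^{-|z|/C_k}$, where $C_k$ depends only on $k$ [KS16].

## 3 Exact Lower Bounds for Concave Functions

Here we remove separability, symmetry and continuity from the exact minimization of posterior expectations. Empty categories are allowed.

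**The idea.** By (3) and Hölder's inequality, the expectation of a non-negative function is at most $e^J$ times the geometric mean of its vertex expectations. A weak form of concavity yields the reverse inequality, with no loss.

**Theorem 1 (Exact lower expectations).** *Let $\mathcal F\ge0$ be a bounded Borel function such that $\mathcal F^{-1/N}:\Delta\to(0,\infty]$ is convex. For all counts and all $t\in\Delta$,*
$$E_t[\mathcal F]\ge\prod_{i:\,t_i>0}E_i[\mathcal F]^{t_i}.\tag{4}$$
*Hence $\min_tE_t[\mathcal F]=\min_iE_i[\mathcal F]$.*

The hypothesis holds for bounded log-concave functions, and so for indicators of convex sets. A convex set is therefore robustly credible exactly when it is vertex credible. The proof uses a theorem of Ball [Bal88]. We include his argument, in the form we need.

**Lemma 2 (Ball).** *Let $f$ be log-concave on $[0,\infty)^d$, and let $g(v)=\Gamma(s)^{-1}\int_0^\infty f(rv)r^{s-1}dr$. If $g(v_i)=1$ for finitely many $v_i$, then $g\ge1$ on their convex hull.*

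**Proof.** Let $a_i(p)$, $0<p<1$, be the quantile function of the density $f(rv_i)r^{s-1}/\Gamma(s)$. This density is supported on an interval, and is positive and continuous in its interior. So $a_i$ is $C^1$ and $f(a_iv_i)a_i^{s-1}a_i'=\Gamma(s)$.

For a convex combination $v=\sum_i\lambda_iv_i$, put $w=(\sum_i\lambda_i/a_i)^{-1}$ and $\beta_i=\lambda_iw/a_i$. Then
$$\sum_i\beta_i=1,\qquad wv=\sum_i\beta_ia_iv_i,\qquad w=\sum_i\beta_ia_i,\qquad \frac{w'}w=\sum_i\beta_i\frac{a_i'}{a_i}.$$
Log-concavity and the arithmetic–geometric mean inequality give
$$f(wv)\,w^s\,\frac{w'}{w}\ge\prod_i\Big[f(a_iv_i)\,a_i^s\,\frac{a_i'}{a_i}\Big]^{\beta_i}=\Gamma(s).$$
Integrate over $p$ and substitute $r=w(p)$. ∎

**Proof of Theorem 1.** Let $\mu_a(dr)=r^{a-1}dr/\Gamma(a)$ on $(0,\infty)$, and let $\mu_0$ be the unit mass at $0$. Then $\mu_a*\mu_b=\mu_{a+b}$. For a vector $\nu\ge0$ with sum $\nu_+>0$, let $\mu_\nu=\bigotimes_i\mu_{\nu_i}$. The Gamma representation of the Dirichlet distribution says that, for $\varphi\ge0$,
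$$\int\varphi\,d\mu_\nu=E_{q\sim\mathrm{Dir}(\nu)}\int\varphi(rq)\,\mu_{\nu_+}(dr).\tag{5}$$
If $\varphi=e^{-h}$ with $h$ positively homogeneous, the inner integral is $h(q)^{-\nu_+}$. Linear $h$ gives the Markov–Krein identity [CR90],
$$E_{q\sim\mathrm{Dir}(\nu)}\big[(c\cdot q)^{-\nu_+}\big]=\prod_ic_i^{-\nu_i}\qquad(c_i>0).\tag{6}$$

Now let $h$ be the positively homogeneous extension of $\mathcal F^{-1/N}$ to the orthant, which is convex. Define
$$f(y)=\int e^{-h(x+y)}\mu_{\mathbf n}(dx).$$
Each count is either $0$ or at least $1$, so $f$ is log-concave by (L1). Let $g$ be as in Lemma 2. Two applications of (5) give
$$E_t[\mathcal F]=\int e^{-h}d\mu_{\mathbf n+st}=\int f\,d\mu_{st}=E_{q\sim\mathrm{Dir}(st)}[g(q)].$$
In particular $g(e_i)=E_i[\mathcal F]$.

Only indices with $t_i>0$ matter from now on. We may assume $g(e_i)>0$ for these, since otherwise (4) is trivial. Put $c_i=g(e_i)^{-1/s}$. As $g$ is homogeneous of degree $-s$, we have $g(e_i/c_i)=1$. The point $q/(c\cdot q)$ is a convex combination of the $e_i/c_i$, so Lemma 2 gives $g(q)\ge(c\cdot q)^{-s}$. Taking expectations and using (6) proves (4). ∎

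**Example 3 (An order hypothesis).** Take $\mathbf n=(6,3,0)$, $s=1$ and $A=\{\pi_1\ge\pi_2\ge\pi_3\}$. Then
$$P_1(A)=\tfrac{233}{256},\qquad P_2(A)=\tfrac{191}{256},\qquad P_3(A)=\tfrac{219}{256}-\tfrac{268}{2187}.$$
The lower probability of $A$ is exactly $P_3(A)\approx0.7329$. ◇

## 4 Approximate Robust Intervals

We now drop concavity. Point estimators are treated first, since they are elementary and set the benchmark for credible intervals.

**Theorem 4 (Point estimators).** *Consider either of two cases.*

*(a) $F$ is any estimator that satisfies (1) as a function of $u$. Put $\rho=c\sigma^2$.*

*(b) $F=E_t[\mathcal F]$ for a $K$-regular $\mathcal F$. Put $\rho=Ks^2/(N(m+\frac12))$.*

*Regard $F$ as a function of $t$. Then*
$$\Big|F(t)-\sum_it_iF(e_i)\Big|\le\rho\,(1-|t|^2).$$
*So the vertices give both ends of the robust interval to within $\rho$. An end is exact if its vertex value is separated from the other vertex values by at least $2\rho$.*

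**Proof.** The inequality $G(t)\ge\sum_it_iG(e_i)$ holds for two kinds of function $G$.

First, it holds if $G$ is concave in all directions $e_i-e_j$. To see this, move the mass of two positive coordinates entirely to one or the other, as in pipage rounding [AS04], and use induction on the size of the support.

Second, it holds if $G=E_t[\mathcal G]$ with $\mathcal G$ concave. Under $P_t$ we can write $\pi=(1-W)\pi^0+Wq$, where $q\sim\mathrm{Dir}(st)$ has mean $t$ and is independent of $(W,\pi^0)$, whose law does not depend on $t$. Now take expectations in $\mathcal G(\pi)\ge\sum_iq_i\mathcal G((1-W)\pi^0+We_i)$.

For (a), apply the first case to $G=-c\sigma^2|t|^2\pm F$. This is allowed because the derivative of $F$ along $e_i-e_j$ is $4c\sigma^2$-Lipschitz.

For (b), apply the second case to $K\mathcal H\pm\mathcal F$. The error is then at most $K(E_t[\mathcal H]-\sum_it_iE_i[\mathcal H])$. By [Hut09, Thm. 2],
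$$E_t[\mathcal H]=\psi(N+1)-\frac1N\sum_i\chi(n_i+st_i),\qquad \chi(x)=x\psi(x+1).$$
Since $\chi''(x)\le2\psi'(x+1)\le2/(x+\frac12)$, the chord estimate used for (3) gives the bound.

The exactness claim follows from $1-|t|^2\le2(1-t_i)$. ∎

Case (a) recovers the accuracy of [Hut09, Thm. 4]. The dependence on $m$ in case (b) is also present in that theorem when it is applied to the entropy. The expected entropy has $\partial_i^2=-N\chi''(Nu_i)$, so its Lipschitz constant is of order $N/(m+1)$ and is not uniform in the counts.

**Credible intervals.** Interpolating a probability linearly in $t$ costs $O(1/m)$. When $m\asymp n$, recovering this loss typically moves a credible limit by $n^{-3/2}$. To do better, we compare the event with a slab, for which Theorem 1 loses nothing. The interpolation error is then paid only on the thin region between the two sets.

**Theorem 5 (Second-order robust credible intervals).** *There is a constant $C=C(d,s,\alpha)$ with the following property. Let $m\ge1$, let $\mathcal F$ be $K$-regular, and let $[a,b]$ be vertex $\alpha$-credible. Then $[a-\varepsilon,b+\varepsilon]$ is robustly $\alpha$-credible for*
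$$\varepsilon=\frac{CK}{nm}.$$

So the shortest robust interval is at most $2\varepsilon$ longer than the shortest vertex credible one. Half-lines of levels $\alpha$ and $1-\alpha$ give the analogue of [Hut09, Thm. 4] for the $\alpha$-quantile $Q_t$ of $\mathcal F$:
$$\min_iQ_{e_i}-O\Big(\frac K{nm}\Big)\le Q_t\le\max_iQ_{e_i}+O\Big(\frac K{nm}\Big)\qquad\text{for all }t.$$

**Proof.** All constants, including those in $O(\cdot)$, depend only on $d,s,\alpha$. If $K=0$, then $\mathcal F$ is affine and Theorem 1 applies. So assume $\kappa:=K/n>0$.

*Step 1: Standardization.* Put
$$\hat\pi_i=\frac{n_i}n,\qquad z_i=\sqrt{n+1}\,\frac{\pi_i-\hat\pi_i}{\sqrt{\hat\pi_i}},\qquad \omega=(1+|z|)^{2s+2}.$$
The vector $z$ lies in a $(d-1)$-dimensional subspace. Under $P_0$ it is log-concave there, with mean zero and identity covariance. By (L3) its density is at most $Ce^{-|z|/C}$.

Since $\Gamma(x+s)/\Gamma(x)=x^se^{O(1/x)}$ for $x\ge1$, we have $Y_i=(\pi_i/\hat\pi_i)^se^{O(1/m)}$. Also $|\pi_i/\hat\pi_i-1|\le|z|/\sqrt m$. This gives the first of the two estimates
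$$|Y_i-1|\le C\sqrt{\omega/m},\qquad \Big|Y_t-\sum_it_iY_i\Big|\le C\omega/m.\tag{7}$$
The second follows from the first, from (3), and from
$$0\le\sum_it_iy_i-\prod_iy_i^{t_i}\le6M^2,\qquad\text{where } y_i\ge0,\quad M=\max_i|y_i-1|.$$
For $M\le\frac12$ this inequality follows from $\log y\ge(y-1)-(y-1)^2$. For $M>\frac12$ it follows from $1+M\le6M^2$.

*Step 2: Comparison with a slab.* The concave function $\mathcal F-KD(\cdot\|\hat\pi)$ lies below the convex function $\mathcal F+KD(\cdot\|\hat\pi)$, so some affine $\ell$ lies between them. Since $D(y\|x)\le\sum_i(y_i-x_i)^2/x_i$, we get
$$|\mathcal F-\ell|\le\kappa|z|^2.\tag{8}$$
Let $L$ be the norm of the gradient of $\ell$ as a function of $z$ on its subspace. Put
$$A=\{a\le\mathcal F\le b\},\qquad S=\{a\le\ell\le b\},\qquad \theta=E_0\big[\omega\,|1_A-1_S|\big].$$
Wherever $1_A\ne1_S$, the value of $\ell$ is within $\kappa|z|^2$ of a finite endpoint. If $L>0$, the part of this set with $j-1\le|z|<j$ has volume at most $Cj^d\kappa/L$. Summing over $j\ge1$ with the density bound gives $\theta\le C\kappa/L$. Also $\theta\le E_0[\omega]\le C$ for every $L$. Hence
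$$\theta\le C\xi,\qquad\text{where }\xi=\frac{\kappa}{L+\kappa}.\tag{9}$$

*Step 3: The loss in probability.* We show that
$$P_t(A)\ge\alpha-C\theta/m.\tag{10}$$
By (7), $P_t(A)\ge\alpha-C/m$. So we may assume that $\theta$ is below any chosen positive constant.

Put $\gamma_t=P_t(A)-P_t(S)$, and define $\gamma_i$ and $\gamma_0$ in the same way. By (7),
$$|\gamma_0|\le\theta,\qquad \gamma_i-\gamma_0=O(\theta/\sqrt m),\qquad \gamma_t-\sum_it_i\gamma_i=O(\theta/m).$$
For $0\le r\le1$ let
$$x_i(r)=(1-r)P_i(S)+rP_i(A),\qquad G(r)=\prod_ix_i(r)^{t_i}.$$
For small $\theta$, all $x_i(r)$ lie in $[\alpha/2,1]$. By (7) they differ from one another by $O(m^{-1/2})$. Thus $G/x_i=e^{b_i}$, with $b_i=O(m^{-1/2})$ and $\sum_it_ib_i=0$. It follows that $\sum_it_i(e^{b_i}-1)=O(1/m)$. Since $G'=\sum_it_i\gamma_ie^{b_i}$,
$$G'-\sum_it_i\gamma_i=\gamma_0\sum_it_i(e^{b_i}-1)+\sum_it_i(\gamma_i-\gamma_0)(e^{b_i}-1)=O(\theta/m).$$
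Integration gives $G(1)=G(0)+\gamma_t+O(\theta/m)$.

The slab $S$ is convex, so Theorem 1 gives $P_t(S)\ge G(0)$. Therefore
$$P_t(A)\ge G(0)+\gamma_t\ge G(1)-C\theta/m.$$
As $G(1)\ge\alpha$, this proves (10). Combining it with (9), we fix $C_1$ such that $P_t(A)\ge\alpha-C_1\xi/m$ for all $t$.

*Step 4: The gain from widening.* Consider the compact convex set
$$\Omega=\{\pi\in\Delta:\ |z|\le R,\ \ \pi_i\ge\hat\pi_i/R\text{ for all }i\}.$$
Step 1 gives $E_t|z|^2\le C$. With $\nu_i=n_i+st_i\ge1$, we also have
$$E_t[\pi_i^{-1/2}]=\frac{\Gamma(\nu_i-\frac12)\,\Gamma(N)}{\Gamma(\nu_i)\,\Gamma(N-\frac12)}\le C\hat\pi_i^{-1/2}.$$
By Markov's inequality we can fix a constant $R$ such that $P_t(\Omega^c)\le\min\{\frac\alpha4,\frac{1-\alpha}2\}$ for all $t$.

For $x,y\in\Omega$, (8) gives $|\mathcal F(y)-\mathcal F(x)|\le2RL+2R^2\kappa$. Also $KD(y\|x)\le4R^3\kappa$. So (2) yields
$$|\mathcal F((1-\lambda)x+\lambda y)-\mathcal F(x)|\le C_2\lambda(L+\kappa)\qquad(0\le\lambda\le1).$$
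Now choose
$$c_0=\min\Big\{\frac\alpha2,\ \frac\alpha4\log\frac{1+\alpha}{2\alpha}\Big\},\qquad \lambda=\min\Big\{1,\frac{C_1\xi}{c_0m}\Big\},\qquad \varepsilon=\frac{C_1C_2\kappa}{c_0m}.$$
Then $\varepsilon\ge C_2\lambda(L+\kappa)$. Hence $B=\{a-\varepsilon\le\mathcal F\le b+\varepsilon\}$ contains the two disjoint sets
$$A\setminus\Omega\qquad\text{and}\qquad(1-\lambda)(A\cap\Omega)+\lambda\Omega.$$
The set $A\cap\Omega$ is non-empty, since $P_1(A)>P_1(\Omega^c)$. So if $\lambda=1$, then $B\supseteq\Omega$ and we are done.

If $\lambda<1$, then $P_t(A)\ge\alpha-c_0\lambda\ge\alpha/2$. We may assume $P_t(A)<\alpha$, so that $p=P_t(A\cap\Omega)$ lies in $[\alpha/4,\alpha]$. By (L2),
$$P_t(B)-P_t(A)\ge p^{1-\lambda}P_t(\Omega)^\lambda-p\ge\lambda p\log\frac{P_t(\Omega)}p\ge c_0\lambda.$$
Thus $P_t(B)\ge\alpha$. ∎

**Optimality.** The rate cannot be improved for any count vector with large $m$, however unbalanced it is.

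**Theorem 6 (Necessary widening).** *Define $r>0$ by $\int_{-r}^r\phi=1-\alpha$, where $\phi$ is the standard normal density. For every count vector with $m\ge m_0(s,\alpha)$, there is a $1$-regular $\mathcal F$ for which $[0,\infty)$ is vertex $\alpha$-credible, but $[-\frac{r^2s^2}{9nm},\infty)$ is not robustly $\alpha$-credible.*

**Proof.** It suffices to prove this eventually along any sequence of count vectors with $m\to\infty$. Assume $n_1=m$, so that $\hat\pi_1\le\frac12$. Put
$$\tau^2=\frac{\hat\pi_1(1-\hat\pi_1)}{n+1},\qquad Z=\frac{\pi_1-\hat\pi_1}\tau,\qquad \eta=\frac{s\tau}{\hat\pi_1(1-\hat\pi_1)}.$$
Then $\eta^2\sim s^2/(m(1-\hat\pi_1))$.

Let $p_1,p_2,p_*$ be the densities of $Z$ for $t=e_1$, $e_2$ and $\frac12(e_1+e_2)$. These are rescaled Beta densities, and $p_*\propto\sqrt{p_1p_2}$. By Stirling's formula, locally uniformly in $Z$,
$$p_1,p_2,p_*\to\phi,\qquad \frac{p_1-p_2}\eta\to Z\phi,\qquad \frac{(\sqrt{p_1}-\sqrt{p_2})^2}{\eta^2}\to\frac{Z^2\phi}4.$$
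These limits also hold in $L^1$. Domination comes from (L3) and (7), applied to the two counts $(m,n-m)$.

Slide an interval of $p_1$-mass $1-\alpha$ from one end of the range to the other. Since $p_1/p_2$ is strictly increasing, some interior position $I$ also has $p_2$-mass $1-\alpha$. Every subsequential limit of $I$ has normal mass $1-\alpha$ and satisfies $\int_I Z\phi=0$. Hence $I\to(-r,r)$.

Let $h_I=\frac12\int_I(\sqrt{p_1}-\sqrt{p_2})^2$, and let $h$ be the same integral over $\mathbb R$. Then
$$\int_Ip_*=\frac{1-\alpha-h_I}{1-h}=1-\alpha+\frac{\eta^2}8\Big(\int_{-r}^r(1-Z^2)\phi+o(1)\Big).$$
The last integral equals $2r\phi(r)$. So under $p_*$ the complement of $I$ falls short of level $\alpha$ by $(1+o(1))\eta^2r\phi(r)/4$.

Let $\mathcal F$ be $\pi_1\log\pi_1+(1-\pi_1)\log(1-\pi_1)$, minus the affine function of $\pi_1$ that makes it vanish at both ends of $I$. It is convex, and $\mathcal H+\mathcal F$ is a conditional entropy plus an affine function, hence concave. So $\mathcal F$ is $1$-regular. The set $\{\mathcal F\ge0\}=\{Z\notin I\}$ has probability $\alpha$ at every vertex.

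Finally, $n\mathcal F\to(Z^2-r^2)/2$ locally in $C^1$. Lowering the threshold by $\varepsilon=O(1/(nm))$ therefore gains $p_*$-mass $(2+o(1))\phi(r)n\varepsilon/r$. This covers the shortfall only if
$$\varepsilon\ge(1+o(1))\frac{r^2\eta^2}{8n}\ge(1+o(1))\frac{r^2s^2}{8nm}.\qquad∎$$

## 5 Conservative Robust Credible Sets

The constant in Theorem 5 is not explicit. This section gives bounds that can be evaluated directly. The first holds for every compact event, with a constant independent of $d$. It says that a vertex credible set need only move a fraction of about $s^2/(2\alpha m)$ of the way to its convex hull. The comparison with the hull is suggested by stability results for the Brunn–Minkowski inequality [HST22], which we do not otherwise use.

**Theorem 7 (Arbitrary events).** *Let $m\ge1$ and*
$$\lambda=\min\Big\{1,\ \frac{e^{s^2\psi'(m)/2}-1}\alpha\Big\}.\tag{11}$$
*If a compact set $A$ is vertex $\alpha$-credible, then $(1-\lambda)A+\lambda\operatorname{conv}A$ is robustly $\alpha$-credible.*

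**Proof.** Write $\hat A=\operatorname{conv}A$. Theorem 1 settles the case $\lambda=1$, so let $\lambda<1$. Put
$$r_t=P_t(A\mid\hat A),\qquad r_i=P_i(A\mid\hat A),\qquad \bar r=\prod_ir_i^{t_i}\in[\alpha,1].$$
Bound $P_t(\hat A\setminus A)$ from above by (3) and Hölder's inequality, and bound $P_t(\hat A)$ from below by (4). This gives
$$1-r_t\le(1+\alpha\lambda)\prod_i(1-r_i)^{t_i}\le(1+\alpha\lambda)(1-\bar r),$$
where the last step uses the arithmetic–geometric mean inequality twice.

We claim that $1-(1+\alpha\lambda)(1-x)\ge x^{1/(1-\lambda)}$ on $[\alpha,1]$. The right side is convex and equality holds at $x=1$, so it suffices to check $x=\alpha$. There,
$$\alpha^{1/(1-\lambda)}\le\alpha^{1+\lambda}\le\alpha(1-\lambda(1-\alpha)),$$
as required. Hence $r_t^{1-\lambda}\ge\bar r$. By (L2) and (4),
$$P_t((1-\lambda)A+\lambda\hat A)\ge r_t^{1-\lambda}P_t(\hat A)\ge\bar r\prod_iP_i(\hat A)^{t_i}=\prod_iP_i(A)^{t_i}\ge\alpha.\qquad∎$$

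**Localization.** For intervals we first discard a small tail. Fix $0<\delta<1-\alpha$. Let $\pi_i^-$ be the $\frac\delta{2d}$-quantile of $\mathrm{Beta}(n_i,N-n_i)$, and let $\pi_i^+$ be the $(1-\frac\delta{2d})$-quantile of $\mathrm{Beta}(n_i+s,n-n_i)$. Put
$$\Lambda=\sum_i\frac{(\pi_i^+-\pi_i^-)^2}{2\pi_i^-}.$$

**Theorem 8 (Explicit conservative intervals).** *Let $m\ge1$, let $\mathcal F$ be $K$-regular, and let $\lambda$ be as in (11). If $[a,b]$ is vertex $(\alpha+\delta)$-credible, then $[a-K\lambda\Lambda,\ b+K\lambda\Lambda]$ is robustly $\alpha$-credible.*

**Proof.** At each vertex, $\pi_i$ has one of the two Beta laws above, and the second is stochastically larger. So the box $\Omega=\{\pi\in\Delta:\pi_i^-\le\pi_i\le\pi_i^+\ \forall i\}$ has probability at least $1-\delta$ at each vertex. Hence $A=\Omega\cap\{a\le\mathcal F\le b\}$ is vertex $\alpha$-credible.

For $x,y\in\Omega$, Taylor's theorem gives
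$$D(y\|x)\le\sum_i\frac{(y_i-x_i)^2}{2\min\{x_i,y_i\}}\le\Lambda.$$
Every point of $(1-\lambda)A+\lambda\operatorname{conv}A$ has the form $(1-\lambda)x+\lambda\sum_k\beta_ky_k$ with $x,y_k\in A$. By (2) with this $x$, the value of $\mathcal F$ there is within $K\lambda\Lambda$ of $[a,b]$. Now apply Theorem 7. ∎

Suppose that $s$ is fixed and $m$ exceeds a large multiple of $\log(d/\delta)$. Chernoff bounds for Gamma variables then give $\pi_i^+-\pi_i^-=O(\sqrt{n_i\log(d/\delta)}/n)$ and $\pi_i^-\ge n_i/(2N)$. Therefore
$$K\lambda\Lambda=O\Big(\frac{Kd\log(d/\delta)}{\alpha\,nm}\Big).$$
For fixed $d$ and $\delta=n^{-2}$, this is within a factor $\log n$ of the optimal order.

## 6 Error Propagation and Mutual Information

To apply the theorems one needs only the constant $K$, which is easy to track.

**Error propagation.** If each $\mathcal F_j$ is $K_j$-regular, then $\sum_jc_j\mathcal F_j$ is $(\sum_j|c_j|K_j)$-regular. Adding an affine function leaves $K$ unchanged. A $K$-regular function of a marginal of $\pi$ is $K$-regular in $\pi$, because the joint entropy minus the marginal entropy is a conditional entropy, which is concave.

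**Mutual information.** For a $d_1\times d_2$ table let $\mathcal I=\mathcal H_{row}+\mathcal H_{col}-\mathcal H$.

**Theorem 9 (Robust credible intervals for mutual information).** *Theorems 4(b), 5 and 8 hold for $\mathcal I$ with $K=1$. They hold with $K=2$ for the difference of two mutual informations computed from marginals of one table.*

**Proof.** Both $\mathcal H+\mathcal I=\mathcal H_{row}+\mathcal H_{col}$ and $\mathcal H-\mathcal I=(\mathcal H-\mathcal H_{row})+(\mathcal H-\mathcal H_{col})$ are concave. The second claim follows from the propagation rules. ∎

**Product spaces.** The product IDM of [Hut09, Sec. 7] restricts $t$ to a subset of $\Delta$ that contains every vertex. All our upper and lower bounds on robust intervals and sets therefore hold for it too. For the functions in Theorem 1, its lower expectations equal those of the full IDM exactly.

## 7 Conclusions

The $d$ extreme priors determine all robust quantiles and credible intervals of a regular function to order $1/(nm)$, and this order is optimal. When the frequencies stay away from zero, the $O(\sigma^2)$ accuracy known for smooth point estimators thus holds for the whole posterior. For convex events the lower probability is exact at every sample size. For the mutual information, Theorems 8 and 9 give conservative credible intervals without a Gaussian approximation.

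Three limitations remain. The results on non-convex events require every category to be observed. The explicit bound loses a logarithmic factor, and we do not know whether the constant in Theorem 5 can be made independent of $d$. Finally, the $d$ vertex probabilities must still be evaluated, although each is an ordinary Bayesian computation with a single prior.
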